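# The Benefit of Uninformed Arms: Learning Efficient Matchings from Rejections

Claude

*Autonomous unpublished manuscript*

**Abstract**

In decentralized matching bandits, players communicate only by causing each other's rejections. A player whom every arm ranks last can cause none, unless the arms are still learning. We ask whether this temporary uncertainty lets the players reach the matching that maximizes their total utility, and we show that it does. Whenever some group of players is ranked last by all arms, the minimax welfare regret is $\Theta(T)$ if the arms know their preferences, but $\Theta(T/\sqrt{\log T})$ if they learn with UCB. Two-sided learning can therefore be strictly easier than one-sided learning. We also determine the optimal regret exponent. Suppose the welfare gap is at least $\Delta$, each arm's utilities span at most $\Gamma<1/2$, and the arms use the bonus $2\sqrt{\log T/n}$. Put $\theta=2/(\Gamma^2/\Delta^2+1/K)$, where $K$ is the number of arms. The best worst-case regret of a consistent algorithm is $T^{1-\theta+o(1)}$ if $\theta<1$, and $O(\log T)$ if $\theta>1$.

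## 1 INTRODUCTION

Workers and firms often discover their preferences by being matched repeatedly. Matching bandits model this process: players propose to arms, each arm accepts one applicant, and matched participants receive noisy rewards. In the fully decentralized version, a player sees only her own rewards and rejections.

Zhang and Fang [2024] study this model when both sides are learning. They obtain the player-optimal stable matching with logarithmic regret, provided the arms' learning problem is at most a known constant factor harder than the players'. Their players exchange messages through deliberate conflicts, and their analysis relies on the arms resolving these conflicts correctly. Messages then travel along an *influence* relation, from a player to those ranked below her by some arm. This suffices for stability, because a player's optimal stable partner does not depend on players who cannot influence her.

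Other objectives need messages in the opposite direction. Suppose every arm prefers player 1 to player 2. Player 1 might give up an arm at almost no cost when player 2 values it highly, but she can never learn that she should. An arm that is still learning behaves differently. It sometimes accepts player 2 in order to explore, and player 1 notices. This suggests our question:

> *Can the players use the arms' temporary uncertainty to learn the matching that maximizes their total utility, and at what cost?*

The difficulty is that every match gives a sample to both sides. By the time a player has learned something worth reporting, the arms may have learned to reject her.

We give an algorithm, Last-Word ETC, together with matching lower bounds. The arms run ordinary UCB and take no part in the protocol. The optimal regret is governed by the ratio between the two sides' learning difficulties, as in Zhang and Fang's analysis, but its role is reversed. The players benefit when the arms learn *slowly*. Below an explicit threshold on this ratio, logarithmic regret is attainable. Above it the regret is polynomial, and we find the exact exponent.

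### 1.1 RELATED WORK

Bandit learning in matching markets goes back to Das and Kamenica [2005] and Liu et al. [2020]. Sankararaman et al. [2021] point out that conflicts carry information asymmetrically, and Zhang et al. [2022] use conflicts for communication under general preferences. Besides Zhang and Fang [2024], two-sided learning is studied by Pagare and Ghosh [2024], Basu [2025] and Chen et al. [2026]. These three works prescribe a protocol for the arms. All of them aim at a stable matching.

Welfare has been studied with transfers [Cen and Shah, 2022, Jagadeesan et al., 2023], and within the set of stable matchings using pooled estimates [Hosseini and Zhang, 2024]. Our regret is the standard one for heterogeneous multi-player bandits [Bistritz and Leshem, 2018, Boursier et al., 2020]. In that model everyone involved in a collision notices it, so messages pass in every direction. We know of no earlier sublinear welfare guarantee for general markets in which conflicts have winners and players see only their own outcomes.

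We borrow the encoding of bits by conflicts from Boursier and Perchet [2019]. Collecting estimates at a leader and eliminating matchings follow Boursier et al. [2020]. Our lower bounds use the change of measure of Lai and Robbins [1985], in the manner of fixed-budget identification [Kaufmann et al., 2016]. Guo et al. [2022] show that a learner's exploration reveals its own rewards. Here it carries messages between other participants.

Table 1: Worst-case welfare regret, for fixed numbers of players and arms.

| | Conflict resolution | Regret |
|---|---|---|
| [Boursier et al., 2020] | all applicants are rejected | $O(\sqrt{T\log T})$ |
| Proposition 1 | informed or UCB arms, undivided market | $O(\sqrt{T\log T})$ |
| Theorem 2 | informed or empirical-leader arms, divided market | $\Theta(T)$ |
| Theorems 1 and 2 | UCB arms, divided market | $\Theta(T/\sqrt{\log T})$ |

## 2 MODEL

There are $N\ge2$ players and $K\ge N$ arms. Player $j$ has utility $u_{jk}\in[0,1]$ for arm $k$, and arm $k$ has utility $u^a_{kj}\in[0,1]$ for player $j$. Arms have strict preferences, while players may have ties.

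In each of $T$ steps, every player pulls an arm or stays idle. Each arm with applicants accepts exactly one. On their $n$-th match, player $j$ receives $X_{jk}(n)$ and arm $k$ receives $Y_{kj}(n)$. All these rewards are independent and 1-subgaussian, with means $u_{jk}$ and $u^a_{kj}$. The lower bounds use unit-variance Gaussian rewards. We write $\bar X_{jk}(n)$ and $\bar Y_{kj}(n)$ for the averages of the first $n$ rewards. The *count* of a pair is its number of matches so far.

**Information.** Players know $N,K,T$ and a common numbering of the arms. They follow a common protocol and observe only their own rewards and rejections. This is the model of Zhang and Fang [2024], except that we allow idling and require the two sides' rewards to be independent. Our lower bounds also allow preassigned roles and shared randomness.

### 2.1 WELFARE REGRET

The welfare of a matching $m$ is $W(m)=\sum_{(j,k)\in m}u_{jk}$, and $W^*$ is its maximum. If $m_t$ is the matching realized at step $t$, the regret is
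$$R(T)=\mathbb E\sum_{t=1}^T\big(W^*-W(m_t)\big).$$

The *welfare gap* is the smallest positive value of $W^*-W(m)$ over matchings that cover all players. The *spread* of arm $k$ is $\max_j u^a_{kj}-\min_j u^a_{kj}$. For $\boldsymbol\Gamma=(\Gamma_1,\dots,\Gamma_K)$, let $\mathcal M(\Delta,\boldsymbol\Gamma)$ be the class of markets with welfare gap at least $\Delta$ in which arm $k$ has spread at most $\Gamma_k$.

### 2.2 ARMS' STRATEGIES

Write $L=\log T$. Arm $k$ gives a score $I_{kj}(n)$ to an applicant $j$ with count $n$. It accepts the highest score, breaking ties in a fixed order. *Informed* arms use $I_{kj}(n)=u^a_{kj}$, which is one-sided learning. Learning arms use
$$I_{kj}(n)=\bar Y_{kj}(n)+\beta\sqrt{L/n},\qquad I_{kj}(0)=+\infty .$$
We call them *empirical-leader arms* if $\beta=0$ and *UCB arms* if $\beta\ge2$. The confidence radius that Zhang and Fang use for arms corresponds to $\beta=2$. Throughout, $N,K,\beta$ are fixed and $T\to\infty$.

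**Definition 1 (Divided market).** *A market is divided if there is a nonempty proper set $B$ of players such that every arm prefers every player outside $B$ to every player in $B$.*

Draw an edge $i\to j$ whenever some arm prefers $i$ to $j$. A market is undivided exactly when this graph is strongly connected, that is, when every player can influence every other in the sense of Zhang and Fang.

## 3 LAST-WORD ETC ALGORITHM

This section treats UCB arms. The algorithm has one parameter $A$, and we put $M=\lceil AL\rceil$ and $M_r=400^rM$.

### 3.1 CHALLENGES AND SOLUTIONS

A low-ranked player must leave some arm underexplored if she is to be heard on it. She does not know how many samples she can safely take. We let the arm decide: all players compete for it for $M$ steps. Each player then has about as many samples as the arm is willing to give her, and her score is still slightly above every player's true utility. She keeps one such arm as her *reserve*.

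If every player kept her reserve, $N$ estimates would remain inaccurate. The optimal exponent requires reducing this number to one. We therefore hold a knockout tournament in which the *loser* of each conflict advances. She lowers her score by further sampling, so that the winner can reliably send her a message. The winner is then free to explore her own reserve and hand over her estimates. The final survivor uses her reserve to announce the matching.

### 3.2 LAST-WORD ETC

Two operations are used. Each takes place in a slot fixed in advance, while everyone else idles.

- To *raise* a count to $n$, a player pulls the arm alone until her count is at least $n$. The slot has $n$ steps.
- To *send* bits on an arm, the sender pulls it for a 1 and idles for a 0. The listener pulls it throughout and reads a rejection as 1. The slot has $\ell=NK\lceil\log_2(L+2)\rceil$ steps.

An *estimate* of $u_{jk}$ is the average of the first $M$ rewards, or of all rewards if there are fewer. It is clipped to $[0,1]$ and rounded down to a multiple of $1/\lceil L\rceil$.

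**Algorithm 1** Last-Word ETC (for a player $j$)

```
1: Contest: compete for each arm for M steps; choose a reserve k_j
2: Exploration: raise the count on every other arm to M
3: Knockout: play one game per stage, and retire after winning a duel
4: Announcement: if never retired, compute a matching and send it on k_j
                 otherwise, raise all counts to M_1 and listen
5: Exploitation: pull the assigned arm until the end
```

**Contest.** For $k=1,\dots,K$, all players pull arm $k$ for $M$ steps. Let $\nu_{jk}$ be the number of times $j$ is accepted. The first $N$ steps accept each player once, and a player takes the time of her first acceptance as her index.

If $K\ge3$, player $j$ reserves an arm $k_j$ maximizing $\nu_{jk}$. If $K=2$, then $N=2$, and both players reserve the first arm maximizing $\min\{\nu_{jk},M-\nu_{jk}\}$. In either case, any two players have an arm that neither has reserved, and
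$$\nu_{jk_j}\ge\max_k\min_i\nu_{ik}.\tag{1}$$

**Knockout.** At stage $r=1,\dots,\lceil\log_2N\rceil$, group the indices into consecutive blocks of length $2^r$. Each nonempty half of a block contains one surviving player. If a block has two survivors, they play the following game. Different games use different slots.

1. *Duel.* In step $k=1,\dots,K$, each of the two pulls arm $k$, unless it is her reserve or she has already been rejected in this duel. Exactly one is rejected, on the first arm that neither has reserved. Call her the loser, and call this the duel arm.
2. *Sampling.* The loser raises her count on the duel arm to $M_r$. Then the winner raises her count on her own reserve to $M$.
3. *Transfer.* There is one message slot per arm. On each of her unreserved arms, the winner sends the estimates of all players in her half-block. The loser listens in the slot of the duel arm. The winner then retires.

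**Announcement.** Let $j^*$ be the last survivor and $k^*$ her reserve. She holds an estimate for every pair, and only the estimate for $(j^*,k^*)$ can rest on fewer than $M$ rewards. She computes a matching $\hat m$ that covers all players and maximizes estimated welfare.

The other players raise all their counts to $M_1$. Then each player $i\ne j^*$ listens on each arm $k$ in a slot labelled $(i,k)$. In slot $(i,k^*)$, player $j^*$ sends the number $\hat m(i)\in\{1,\dots,K\}$. A player who decodes no valid arm idles from then on.

### 3.3 REGRET ANALYSIS

Define
$$\theta(\Delta,\boldsymbol\Gamma)=\min_{s\ge0}\ \frac12\Big[\Delta^2s^2+\sum_{k=1}^K(\beta-\Gamma_ks)_+^2\Big].\tag{2}$$
When all $\Gamma_k$ equal $\Gamma$, this is
$$\theta=\frac{\beta^2/2}{\Gamma^2/\Delta^2+1/K}.$$

**Theorem 1.** *Suppose the arms use UCB and every player runs Algorithm 1 with $4N\beta^2\le A\le L^{1/4}$.*

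*(a) Uniformly over all markets, $R(T)=O(T/\sqrt{\log T})$.*

*(b) For every $\Delta>0$, $\boldsymbol\Gamma$ and $\zeta>0$, there is an $A_0$ such that, for all sufficiently large $T$, all $A\ge A_0$ in the stated range, and all markets in $\mathcal M(\Delta,\boldsymbol\Gamma)$,*
$$R(T)\le CA\log T+T^{\,1-\theta(\Delta,\boldsymbol\Gamma)+\zeta}.$$
*Here $C$ is polynomial in $N$ and $K$.*

The choice $A=\log\log T$ needs no knowledge of $\Delta$, $\boldsymbol\Gamma$ or $\beta$, and gives regret $O(\log T\log\log T)+T^{1-\theta+o(1)}$. If $\theta>1$, a sufficiently large constant $A$ gives $O(\log T)$. Neither bound depends on the smallest gap between an arm's utilities.

*Proof Sketch.* With probability $1-o(1/T)$, every message arrives. A wrong matching then requires an error of nearly $\Delta$ in the single estimate for $(j^*,k^*)$. If this estimate uses $s^2L$ samples, such an error has probability about $T^{-\Delta^2s^2/2}$.

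By (1), having so few samples requires that on *every* arm some player's score fell to about the top utility within $s^2L$ samples. On arm $k$ this has probability at most about $T^{-(\beta-\Gamma_ks)_+^2/2}$. These events are independent, and the worst $s$ gives (2). Appendix A contains the full proof. □

## 4 LOWER BOUNDS

We now show that the arms' exploration is needed and that Algorithm 1 uses it optimally.

**High-Level Idea.** Once the players in $B$ have sampled every arm often enough, nobody outside $B$ can hear them again. Consider the last pair to reach this many samples. Whatever is later learned about that pair stays inside $B$. The algorithm chooses the pair adaptively, so we build a market in which every choice conceals something that an outside player needs to know.

### 4.1 WORST-CASE REGRET

**Theorem 2.** *Fix any arm utilities that make the market divided, and reveal them to the players. For every algorithm, the supremum of $R(T)$ over the players' utilities is $\Omega(T)$ with informed or empirical-leader arms, and $\Omega(T/\sqrt{\log T})$ with UCB arms.*

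Together with Theorem 1(a), this gives the last two rows of Table 1. Division is exactly the obstruction.

**Proposition 1.** *With informed or UCB arms, there is an algorithm with the following property. For any fixed arm utilities that make the market undivided, $R(T)=O(\sqrt{T\log T})$ uniformly over the players' utilities.*

### 4.2 THE OPTIMAL EXPONENT

Call an algorithm *consistent* if $R(T)=o(T)$ in every Gaussian market with UCB arms. Algorithm 1 is consistent by Theorem 1(a).

**Theorem 3.** *Let $\Delta\in(0,1)$ and $\boldsymbol\Gamma\in(0,1)^K$, with $\min_k\Gamma_k<1/2$ and $\theta=\theta(\Delta,\boldsymbol\Gamma)<1$. With UCB arms, every consistent algorithm satisfies*
$$\sup_{\mathcal M(\Delta,\boldsymbol\Gamma)}R(T)\ge T^{\,1-\theta-o(1)}.$$

Thus Algorithm 1 with $A=\log\log T$ attains the optimal exponent on all these classes at once. Theorems 2 and 3 are proved in Appendix B, and Proposition 1 in Appendix C.

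**Example 1.** *Let $\beta=2$ and $\Gamma_k=\Gamma<1/2$. Logarithmic regret is attainable if $\Gamma/\Delta<\sqrt{2-1/K}$, and polynomial regret is unavoidable for consistent algorithms if $\Gamma/\Delta>\sqrt{2-1/K}$. For $K=2$ and $\Gamma=2\Delta$, the optimal regret is $T^{5/9+o(1)}$.*

**Remark 1 (Stable regret with ties).** Let $N=K=2$, let both arms prefer player 1, and let player 1 be indifferent between the arms. Giving player 2 her favorite arm is stable and best for both players. Hence $R(T)$ is the sum of their player-optimal stable regrets. Theorem 2, and Theorem 3 for $\Delta<1/2$, remain true within this family (see the end of Appendix B). With a single tie, the same rates therefore govern stable regret.

## 5 CONCLUSION

Arms that explore let low-ranked players be heard for a limited time. This makes the welfare-maximizing matching learnable in markets where informed arms make it unlearnable. We determined the minimax rate in every divided market, and the optimal exponent in terms of the welfare gap and the arms' spreads.

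The results are asymptotic in $T$, and the constants are not optimized. The exponent is a worst case over arms with given spreads. Particular markets may allow more, for instance by relaying messages through players of intermediate rank. Finding the exponent for each profile of arm utilities remains open.

## A REGRET PROOF

We use the standard subgaussian bound: an average of $n$ independent 1-subgaussian variables exceeds its mean by $x\ge0$ with probability at most $e^{-nx^2/2}$, and likewise from below. Throughout this appendix, $T$ is large in terms of $N,K,\beta$. In particular, $N\ell+1\le L^{1/4}$.

By induction, each survivor's counts are at most $2M_{r-1}$ at the start of stage $r$. Indeed, after that stage her count on the duel arm is at most $M_r+\ell$, and her other counts have grown by at most one. All counts before exploitation, including those of retired players, are therefore at most $H=2M_{\lceil\log_2N\rceil}$. The first four phases take at most $\mathrm{poly}(N,K)\,M$ steps, each with regret at most $N$.

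Let $\mathcal E$ be the event that, for all $j,k$ and $1\le n\le H$,
$$|\bar Y_{kj}(n)-u^a_{kj}|\le\tfrac{3\beta}4\sqrt{L/n}\quad\text{and}\quad|Y_{kj}(n)-u^a_{kj}|\le2\sqrt L .$$
Since $\beta\ge2$, we have $\Pr[\neg\mathcal E]\le4NKHT^{-9/8}=o(1/T)$. On $\mathcal E$,
$$u^a_{kj}+\tfrac\beta4\sqrt{L/n}\ \le\ I_{kj}(n)\ \le\ u^a_{kj}+\tfrac{7\beta}4\sqrt{L/n}\qquad(1\le n\le H).\tag{3}$$

Put $u_k^*=\max_ju^a_{kj}$ and $\rho=2\beta\sqrt{N/A}\le1$. Define
$$\sigma_k=\min\{n\ge1:\ I_{kj}(n)\le u_k^*+\rho\text{ for some }j\}.$$
This variable depends only on the rewards of arm $k$.

**Lemma 1.** *On $\mathcal E$, for all $j,k$,*
$$\nu_{jk}\ge\sigma_k\ge L/16\qquad\text{and}\qquad I_{kj}(\nu_{jk}-1)\ge u_k^*+\tfrac\beta4\sqrt{L/M}.$$

*Proof.* Some player is accepted at least $M/N$ times in the contest for arm $k$. Just before her last acceptance, her count is at least $M/N-1\ge\frac{49}{64}AL/N$. By (3), her score is at most $u_k^*+\rho$. She wins that step, so every player's score is at most $u_k^*+\rho$. Hence every count is at least $\sigma_k$.

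Applying the lower bound in (3) at $n=\sigma_k$ gives $\frac\beta4\sqrt{L/\sigma_k}\le1+\rho\le2$. Thus $\sigma_k\ge L/16$.

At her last acceptance in the contest, player $j$ has a score at least that of the arm's favorite player, whose count is below $M$. The last claim now follows from (3). □

**Lemma 2.** *On $\mathcal E$, if $L/32\le n\le n'\le\min\{H,n+L^{1/4}\}$, then $|I_{kj}(n')-I_{kj}(n)|=O(L^{-1/4})$.*

*Proof.* We have
$$\bar Y_{kj}(n')-\bar Y_{kj}(n)=\frac1{n'}\sum_{i=n+1}^{n'}\big(Y_{kj}(i)-\bar Y_{kj}(n)\big).$$
Each summand has absolute value at most $4\sqrt L$, so the average changes by at most $128L^{-1/4}$. The bonus changes by at most $\beta L^{3/4}/(2n^{3/2})=O(L^{-3/4})$. □

**Lemma 3.** *On $\mathcal E$, every message is decoded correctly.*

*Proof.* A listener is accepted whenever she pulls alone. It suffices to show that the sender's score exceeds the listener's throughout each message.

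Consider a stage-$r$ game with duel arm $k$ and loser $i$. Put $\lambda=\sqrt{L/M_{r-1}}$. Since $A\le L^{1/4}$, we have $\lambda=\Omega(L^{-1/8})$.

At the duel, the winner's score is at least the loser's. The loser's count is at most $2M_{r-1}$, so by (3) the winner's score is at least $u^a_{ki}+\beta\lambda/(4\sqrt2)$. The winner's count on $k$ is at least $M$, and it grows by at most $\ell+1$ until the message ends. By Lemma 2, her score stays above
$$u^a_{ki}+0.17\beta\lambda-O(L^{-1/4}).$$
While listening, the loser has count at least $400M_{r-1}$. By (3), her score is at most $u^a_{ki}+\frac7{80}\beta\lambda$, which is smaller for large $T$.

For the announcement, put $\lambda=\sqrt{L/M}$. Player $j^*$ has not pulled $k^*$ since the contest, and she now pulls it at most $N\ell$ times. By Lemmas 1 and 2, her score stays above $u^*_{k^*}+\beta\lambda/4-O(L^{-1/4})$. Every listener has count at least $400M$, and hence score at most $u^*_{k^*}+\frac7{80}\beta\lambda$. □

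*Proof of Theorem 1.* Fix an optimal matching $m^*$ that covers all players. On $\mathcal E$, the players exploit $\hat m$. Its loss $W^*-W(\hat m)$ is at most the sum of the absolute estimation errors over the pairs that lie in exactly one of $m^*$ and $\hat m$.

(a) On $\mathcal E$, this loss is at most
$$\sum_{j,k}\Big(|\bar X_{jk}(M)-u_{jk}|+|\bar X_{jk}(\nu_{jk})-u_{jk}|+1/L\Big).$$
The event $\mathcal E$ and the counts $\nu_{jk}$ depend only on the arms' rewards. Condition on these rewards. By Lemma 1 and the bound $\mathbb E|\bar X_{jk}(n)-u_{jk}|\le n^{-1/2}$, the expected loss is $O(L^{-1/2})$. Adding the first four phases and $NT\Pr[\neg\mathcal E]$ proves (a).

(b) Let $\mathcal F$ be the event that $|\bar X_{jk}(M)-u_{jk}|\le2/\sqrt A$ for all $j,k$. Then $\Pr[\neg\mathcal F]\le2NKT^{-2}$. On $\mathcal E\cap\mathcal F$, allowing for rounding,
$$W^*-W(\hat m)\le6N/\sqrt A+|\bar X_{j^*k^*}(\nu_{j^*k^*})-u_{j^*k^*}|.$$
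Put $\delta=\Delta-6N/\sqrt A$, which is positive for large $A_0$. Suppose $\hat m$ is suboptimal. By (1) and Lemma 1, there are then $j,k$ and $1\le n\le M$ with
$$|\bar X_{jk}(n)-u_{jk}|\ge\delta\quad\text{and}\quad\sigma_1,\dots,\sigma_K\le n.\tag{4}$$

If $\sigma_{k'}\le n$, then some player $i$ and some $n'\le n$ satisfy
$$\bar Y_{k'i}(n')-u^a_{k'i}\le\Gamma_{k'}+\rho-\beta\sqrt{L/n'}.$$
Writing $n=s^2L$, a union bound gives
$$\Pr[\sigma_{k'}\le n]\le NM\,T^{-(\beta-(\Gamma_{k'}+\rho)s)_+^2/2}.$$
The first event in (4) has probability at most $2T^{-\delta^2s^2/2}$. For fixed $j,k,n$, the $K+1$ events in (4) are independent. Summing over $j,k,n$ yields
$$\Pr[\mathcal E\cap\mathcal F\cap\{\hat m\text{ is suboptimal}\}]\le2NKM(NM)^K\,T^{-\theta(\delta,\boldsymbol\Gamma+\rho\mathbf 1)}.$$

The minimum in (2) may be restricted to $s\le\beta\sqrt K/\Delta$, so $\theta$ is continuous wherever $\Delta>0$. Choose $A_0$ so that $\theta(\delta,\boldsymbol\Gamma+\rho\mathbf 1)\ge\theta(\Delta,\boldsymbol\Gamma)-\zeta/2$ for all $A\ge A_0$. The prefactor is polylogarithmic in $T$. Multiplying by $NT$, and adding the first four phases and the two failure events, proves (b). □

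## B PROOFS OF THE LOWER BOUNDS

Fix a nonempty proper set $B$ of players and an integer $n_0\ge1$. We say that the arms' rewards *silence* $B$ if
$$I_{kj}(n)<I_{ki}(n')\quad\text{for all }k,\ j\in B,\ i\notin B,\ n_0\le n\le T,\ 0\le n'\le T.$$
In a run of an algorithm, let $\tau\le T$ be the last step at whose start some pair $(j,k)$ with $j\in B$ has count below $n_0$. The *last pair* is the lexicographically first such pair at step $\tau$.

**Lemma 4.** *Consider two runs with the same random seeds, in both of which the rewards silence $B$. Let $(j,k)$ be the last pair of the first run. Suppose the rewards differ only in $X_{jk}(n)$ for $n>n_0$ and, if $B=\{j\}$, possibly also in $Y_{k'j}(n)$ for $n>n_0$ and any $k'$. Then each player outside $B$ has the same history in both runs.*

*Proof.* We first show by induction that all players' histories agree through step $\tau$. Equal histories give equal proposals. A score can differ only if $B=\{j\}$ and the relevant count of $j$ exceeds $n_0$. In that case $j$ is accepted, in either run, exactly when she applies alone. So the acceptances agree. The players' rewards also agree, because $(j,k)$ has at most $n_0$ matches through step $\tau$.

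After step $\tau$, every count of a player in $B$ is at least $n_0$. An outside player is then accepted exactly when she beats the other outside applicants. The outside histories thus evolve without regard to $B$, and they continue to agree. □

**Lemma 5.** *Let $P$ and $Q$ be laws of independent unit-variance Gaussian rewards, together with identically distributed independent seeds. Suppose their mean vectors are at squared distance $2\kappa>0$. If $Q(S)\ge q>0$, then*
$$P(S)\ge\tfrac q2\exp\big(-\kappa-2\sqrt{\kappa/q}\big).$$

*Proof.* Under $Q$, the variable $\log(dQ/dP)$ has mean $\kappa$ and variance $2\kappa$. By Chebyshev's inequality, it exceeds $\kappa+2\sqrt{\kappa/q}$ with probability at most $q/2$. Integrate $dP/dQ$ against $Q$ over the rest of $S$. □

**The players' utilities.** Label the players so that $1\notin B$. Give each $j\in B$ a distinct *home arm* $h(j)$, and fix $0<a<v$. In the base profile $u^0$, each $j\in B$ has utility $v$ for $h(j)$, player 1 has utility $a$ for every home arm, and all other utilities are zero.

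For $j\in B$ and any arm $k$, the profile $u^{jk}$ changes only the entry $(j,k)$. Its new value is

- $0$, if $k=h(j)$;
- $v$, if $k$ is not a home arm;
- $2v$, if $k$ is the home arm of another player.

Let $S$ be the event that player 1 is matched to a home arm in at most $T/2$ steps.

**Lemma 6.** *Under $u^0$ we have $R(T)\ge\frac12(v-a)T\Pr[\neg S]$. Under every $u^{jk}$ we have $R(T)\ge\frac12aT\Pr[S]$.*

*Proof.* Under $u^0$, the optimum is $|B|v$. A matching that puts player 1 on a home arm has welfare at most $(|B|-1)v+a$.

Under $u^{jk}$, a matching that keeps player 1 off the home arms gets all its welfare from $B$. The largest total utility of $B$ is $(|B|-1)v$ in the first case and $|B|v$ in the other two. In each case it is attained by a partial matching that leaves $h(j)$ free. Adding player 1 on $h(j)$ gains $a$. Hence every matching that keeps her off the home arms loses at least $a$. □

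We also use the following fact. With UCB arms, with probability at least $1-NK/T$,
$$I_{ki}(n')\ge u^a_{ki}\quad\text{for all }k,\ i\text{ and }n'\le T.\tag{5}$$
Indeed, each inequality fails with probability at most $T^{-\beta^2/2}\le T^{-2}$.

*Proof of Theorem 2.* Let $B$ divide the market, and put $\gamma=\min\{u^a_{ki}-u^a_{kj}:\ k,\ i\notin B,\ j\in B\}>0$. We choose $n_0$ so that $B$ is silenced with probability at least a constant $p>0$, for all large $T$.

- For informed arms, take $n_0=1$ and $p=1$.
- For empirical-leader arms, take $n_0=1$. It suffices that $\bar Y_{ki}(n)>u^a_{ki}-\gamma/2$ for $i\notin B$ and $\bar Y_{kj}(n)<u^a_{kj}+\gamma/2$ for $j\in B$, for all $k$ and $n\ge1$. These are $NK$ independent events. Each says that a Gaussian random walk with positive drift stays positive forever, which has positive probability.
- For UCB arms, take $n_0=\lceil4\beta^2L/\gamma^2\rceil$. For $n\ge n_0$ the bonus is at most $\gamma/2$. By the strong law, with probability tending to one, all averages with $n\ge n_0$ have error less than $\gamma/2$. Together with (5), this allows $p=1/2$.

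Set $a=1/(4\sqrt{n_0})$ and $v=2a$, so that all utilities lie in $[0,1]$. Let $P^0$ be the law under $u^0$. If $P^0(\neg S)\ge p/2$, then Lemma 6 gives regret at least $paT/4$.

Otherwise, there is a pair $(j,k)$ such that, with $P^0$-probability at least $q=p/(2NK)$, the event $S$ holds, $B$ is silenced, and $(j,k)$ is the last pair. Shift the rewards $X_{jk}(n)$ with $n>n_0$ to their mean under $u^{jk}$, and call the resulting law $Q$. By Lemma 4, $Q(S)\ge q$.

The law under $u^{jk}$ differs from $Q$ in $n_0$ means, each by at most $4a$. Hence $\kappa\le1/2$, and Lemmas 5 and 6 give regret $\Omega(aT)$ under $u^{jk}$. In both cases the regret is $\Omega(T/\sqrt{n_0})$, as claimed. □

*Proof of Theorem 3.* **The minimizer.** Let $s$ minimize (2). The objective is continuously differentiable and strictly decreasing at zero, so $s>0$ and $\Delta^2s=\sum_k\Gamma_k(\beta-\Gamma_ks)_+$. Substituting this into (2) gives
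$$\theta=\frac\beta2\sum_k(\beta-\Gamma_ks)_+ .$$
Since $\theta<1$ and $\beta\ge2$, every $k$ satisfies $\beta-\Gamma_ks<2/\beta\le\beta/2$. Hence
$$b:=\beta/s<2\min_k\Gamma_k<1.$$

**The markets.** Fix a small $\varepsilon>0$ with $\varepsilon\le\min_k\Gamma_k$ and $\max\{\Delta,b,\Gamma_1,\dots,\Gamma_K\}+\varepsilon\le1$. Set
$$B=\{N\},\quad n_0=\lceil s^2L\rceil,\quad a=\Delta,\quad v=\Delta+\varepsilon,\quad d_k=(b-\Gamma_k)_++\varepsilon .$$
In all the markets below, each arm gives players $1,\dots,N-1$ fixed distinct utilities in $[1-\varepsilon/4,1]$.

- The *base market* has player utilities $u^0$ and $u^a_{kN}=1-\Gamma_k-d_k$ for all $k$.
- For each arm $k_0$, *market $k_0$* has player utilities $u^{Nk_0}$ and $u^a_{kN}=1-\Gamma_k$ for all $k$.

The value $2v$ does not occur, since $|B|=1$. All utilities therefore lie in $[0,1]$. In market $k_0$, the welfare values lie either in $\{0,a\}$ or in $\{0,a,v,a+v\}$, and the largest listed value is attained. So market $k_0$ belongs to $\mathcal M(\Delta,\boldsymbol\Gamma)$.

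Let $Q_{k_0}$ be the law in which the first $n_0$ rewards of every sequence have their base means, and later rewards have their means in market $k_0$. Couple the base law and all the $Q_{k_0}$ by using the same noise and seeds.

**Player $N$ is silenced.** Fix an arm $k$ and $n\ge n_0$, and put $z=\sqrt{n_0/n}\in(0,1]$. Let $\xi_k(n)$ be the average of the first $n$ noise terms in the sequence $Y_{kN}$. Under each $Q_{k_0}$,
$$I_{kN}(n)\le1-(\Gamma_k+d_kz^2-bz)+\xi_k(n),$$
and under the base law the score is no larger. Put $c=(b-\Gamma_k)_+$. Then $c\le\Gamma_k$ and $b\le\Gamma_k+c$, so
$$\Gamma_k+d_kz^2-bz\ \ge\ (1-z)(\Gamma_k-cz)+\varepsilon z^2\ \ge\ \Gamma_k(1-z)^2+\varepsilon z^2\ \ge\ \varepsilon/2 .$$

Let $\mathcal G$ be the event that (5) holds for all $i\ne N$ and that $\xi_k(n)<\varepsilon/4$ for all $k$ and $n\ge n_0$. On $\mathcal G$, player $N$ has score below $1-\varepsilon/4$ at counts $n\ge n_0$, and all other scores are at least $1-\varepsilon/4$. So she is silenced in all the coupled runs. By (5) and the strong law, $\Pr[\mathcal G]\to1$.

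**Change of measure.** The base market does not depend on $T$. By consistency and Lemma 6, the probability of $S$ in the base market tends to one. For every large $T$, there is therefore an arm $k_0$ such that, with probability at least $1/(2K)$, the event $\mathcal G$ holds and the base run satisfies $S$ with last pair $(N,k_0)$. Lemma 4 gives $Q_{k_0}(S)\ge1/(2K)$.

Between $Q_{k_0}$ and the law of market $k_0$, we have
$$\kappa=\frac{n_0}2\Big(v^2+\sum_kd_k^2\Big)=(\theta+O(\varepsilon))L+O(1),$$
because $s(b-\Gamma_k)_+=(\beta-\Gamma_ks)_+$. By Lemmas 5 and 6, the regret in market $k_0$ is at least $T^{1-\theta-O(\varepsilon)-o(1)}$. Since $\varepsilon$ can be arbitrarily small, the theorem follows. □

*Proof of Remark 1.* Take $B=\{2\}$ and $h(2)=1$, and add $a$ to both players' utilities for arm 2. Player 1 now has utilities $(a,a)$. Player 2 has $(v,a)$ in the base profile, and $(0,a)$ or $(v,v+a)$ in the alternatives.

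In the base profile, putting player 1 on arm 1 still loses at least $v-a$. In either alternative, not doing so still loses at least $a$, and the welfare gap is $a$. The shifts between the profiles are unchanged. Both proofs therefore apply whenever $v+a\le1$. This holds in the proof of Theorem 2, and it holds in the proof of Theorem 3 when $\Delta<1/2$ and $\varepsilon$ is small. □

## C UNDIVIDED MARKETS

*Proof of Proposition 1.* The players first obtain distinct indices as in Zhang and Fang [2024]: each pulls arm 1 until accepted and takes that time as her index. They then raise every count to $\lceil L^2\rceil$. With probability at least $1-2NK/T$, all later UCB scores are within $(\beta+2)/\sqrt L$ of the true utilities. For large $T$, every later conflict is then resolved according to the true preferences, as it always is with informed arms.

The players can now share data. Each holds a bit vector that contains her own data and is zero elsewhere. In one sweep, every player sends her vector to every other player on every arm. The listener reads either that vector or all zeros, and takes its bitwise OR with her own. The influence graph is strongly connected, so everyone has all the data after $N-1$ sweeps.

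It remains to eliminate matchings, following Boursier et al. [2020]. Initially all matchings that cover the players survive. In epoch $r=1,2,\dots$, for each pair in a surviving matching, the players play the first surviving matching containing that pair for $2^r$ steps. They share the resulting averages, clipped to $[0,1]$ and rounded to precision $1/T$. With $e_r=2\sqrt{L/2^r}+1/T$, they delete every matching whose estimated welfare is more than $2Ne_r$ below that of the best survivor.

With probability $1-O(L/T^2)$, every estimate is within $e_r$ of its mean. In that case optimal matchings always survive, and every survivor of epoch $r$ loses at most $4Ne_r$ per step. There are $O(L)$ epochs, each with $O(L)$ communication steps. Hence
$$R(T)\le O(L^2)+\sum_{r:\,2^r\le T}NK\,2^{r+1}\cdot4Ne_r=O(\sqrt{T\log T}).\qquad\square$$
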